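# Order-Preserving Submatrices Are Hard to Find on Average if Noisy Parities Are Hard to Learn

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An order-preserving submatrix (OPSM) of an expression matrix is a set of genes that all rank a set of experiments in the same order. Ben-Dor, Chor, Karp and Yakhini proved that finding one is NP-hard, and then turned to a stochastic model of the data. We show that the problem remains hard in that model, under standard assumptions about learning parities with noise (LPN).

Let the matrix have $n$ rows and $m=n^{\Theta(1)}$ columns, and assume that LPN in dimension $\ell$ cannot be solved in time $2^{O(\sqrt{\ell\log\ell})}$. Then no polynomial-time algorithm finds the best $s$-column OPSM in a uniformly random matrix, when $s!=n^{\sigma+o(1)}$ with $0<\sigma<1$. Also, for every $0<\beta<1/2$ there is a width at which a planted OPSM with about $n^\beta$ rows is recovered by exhaustive search but cannot be detected in polynomial time. The exponent $1/2$ is optimal.

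For large fixed $s$, under the usual hypothesis on sparse noisy parities, recovery needs time $m^{\Omega(s)}$ when the number of planted rows is within a $\mathrm{poly}(s)$ factor of the statistical threshold.

## 1. INTRODUCTION

A group of genes may act in concert in some tissues and independently in the rest. In [1], Ben-Dor, Chor, Karp and Yakhini proposed to capture such local structure by order alone. They proved that the resulting search problem is NP-hard. They then introduced a model in which an OPSM is hidden in a random matrix, a measure of statistical significance, and a heuristic that grows partial models. Later work includes integer programming methods [2], mining of relaxed patterns [3], and approximation algorithms for a minimization variant [4].

NP-hardness concerns specially constructed inputs. It leaves open the hope behind the stochastic model: that on typical data, a pattern strong enough to be significant can also be found quickly. We know of no published reduction that addresses this question for OPSMs.

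For submatrices with an elevated mean, average-case lower bounds have been derived from the planted clique conjecture [5, 6, 7]. In those models the entries are independent once the location of the submatrix is given. In an OPSM they are tied together by exact inequalities. Cryptographic assumptions have been used for other statistical problems. In [8] and [9] lattice problems are reduced to learning Gaussian mixtures, and in [10] to random perceptron and partitioning problems.

In this work we start from noisy parities and reach the model of [1] without altering it. We treat both planted data and pure noise. The second case is the OPSM counterpart of the problem of finding a largest clique in a random graph [11].

## 2. GOAL OF THE PAPER

The data is an $n$-by-$m$ matrix whose rows are permutations of $\{1,\dots,m\}$. A *model* of width $s$ is a sequence $T=(t_1,\dots,t_s)$ of distinct columns. A row *supports* $T$ if its entries increase along $T$, and $k(T)$ denotes the number of such rows. Finding a $k$-by-$s$ OPSM means finding a model of width $s$ with $k(T)\ge k$.

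A matrix of independent uniform rows is called *pure noise*. Following [1], put
$$U(s,k)=m(m-1)\cdots(m-s+1)\,\Pr[\mathrm{Bin}(n,1/s!)\ge k].$$
Call a model of any width *significant* if its value of $U$ is at most $m^{-2}$. By a union bound over widths, pure noise contains a significant model with probability at most $1/m$.

Throughout we write
$$q=1/s!,\qquad \mu=nq,\qquad \Delta_*=\sqrt{2s\mu\ln m}.$$
A fixed model has $\mu$ supporting rows on average. We shall see that $\Delta_*$ is, up to a constant factor, the number of planted rows needed for recovery.

We work in two regimes. In both, $a>0$ is an arbitrary constant.

* **Fixed width.** The width $s$ is a large constant, $m\to\infty$, $n/\ln m\to\infty$, and $n\le m^a$.
* **Growing width.** Here $m=\lceil n^a\rceil$ and $s!=n^{\sigma+o(1)}$ for a constant $0<\sigma<1$. Thus $s\sim\sigma\ln n/\ln\ln n$.

Table 1 summarizes our results. Exhaustive search performs each of these tasks in time $O(nm^{s+1})$.

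| Task | Width | Hypothesis | Lower bound |
|---|---|---|---|
| Find the best model in pure noise | growing | LPN | superpolynomial |
| Find a nearly best model in pure noise | fixed | sparse parity | $m^{\Omega(s)}$ |
| Find any significant model, given between $4\Delta_*$ and $\mathrm{poly}(s)\Delta_*$ planted rows | fixed | sparse parity | $m^{\Omega(s)}$ |
| Detect $n^\beta$ planted rows, $0<\beta<1/2$ | growing, chosen from $\beta$ | LPN | superpolynomial |

*Table 1: Main results. The hypotheses are stated in Section 3.*

The proofs rest on one property of orderings. Hiding a few of the planted columns destroys almost all the statistical evidence for the pattern. A parity has the same property in exact form, and we use this to turn each noisy parity sample into one row of a matrix.

Algorithms are randomized and know all the parameters, which we take to be efficiently computable. Time bounds hold on every input, and success is required at all sufficiently large sizes. Coins of a prescribed bias are treated as exact. The degree of every "poly" is an absolute constant, except in $\mathrm{poly}(s)$ above.

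### 2.1 Organization

Section 3 presents the two parity problems and reduces one to the other. Section 4 describes the stochastic model and what can be achieved in it. Section 5 contains the reduction, and Section 6 derives the lower bounds. Section 7 discusses what remains open.

## 3. NOISY PARITIES

An algorithm *distinguishes* two cases, or *solves* the corresponding problem, if its acceptance probabilities in them differ by at least $1/2$. A sign of *bias* $\rho$ is a $\pm1$ variable with mean $\rho$. For $v,\alpha\in\mathbb F_2^\ell$ let $\chi_v(\alpha)=(-1)^{\langle v,\alpha\rangle}$.

The first problem, $\mathrm{LPN}(\ell,\rho)$, is widely used in cryptography [12].

**Instance:** A source of independent pairs $(\alpha,y)$, with $\alpha$ uniform in $\mathbb F_2^\ell$.

**Question:** Is $y$ an independent uniform sign, or is $y=\chi_z(\alpha)e$, for a fixed uniformly random secret $z$ and independent signs $e$ of bias $\rho$?

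The second problem, $\mathrm{SP}(d,M,\theta)$, concerns a sparse parity.

**Instance:** A source of independent arrays $\xi\in\{\pm1\}^{d\times M}$.

**Question:** Is $\xi$ uniform, or does it have density $1+\theta\prod_{c=1}^d\xi_{c,\tau_c}$, for a fixed uniformly random secret $\tau\in[M]^d$?

Densities are always relative to the uniform measure. The usual labelled problem, with $d$ relevant variables among $dM$, reduces to SP in $2^{O(d)}$ trials. Each trial splits the variables at random into $d$ equal groups and multiplies the first group by the label.

**LPN hypothesis.** For some constant $0<\rho<1$, $\mathrm{LPN}(\ell,\rho)$ cannot be solved in time $2^{O(\sqrt{\ell\log\ell})}$.

**Sparse parity hypothesis.** There are constants $0<c_0,\theta<1$ such that, for every large fixed $d$, $\mathrm{SP}(d,M,\theta)$ cannot be solved in time $O(M^{c_0d})$.

For comparison, the algorithm of [13] solves LPN in time $2^{O(\ell/\log\ell)}$, and that of [14] solves SP in time about $M^{0.8d}$.

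**THEOREM 3.1.** *Let $\theta=(\rho^3(1-\rho)/2)^d$ and $\ell\le d\log_2M-2$. If $\mathrm{SP}(d,M,\theta)$ can be solved in time $t$, then $\mathrm{LPN}(\ell,\rho)$ can be solved in time $t\cdot\mathrm{poly}(dM)$.*

The proof follows the lossy-matrix method used for lattice problems in [15] and [9]. For the treatment of dependent noise, compare [16].

**PROOF.** Put $\theta_0=(\rho(1-\rho)/2)^d$, so that $\theta=\theta_0\rho^{2d}$. Consider four sources of pairs $(x,y)\in\{\pm1\}^{d\times M}\times\{\pm1\}$.

* $H_0$: all signs are uniform and independent.
* $H_1$: fix independent uniform vectors $v_{c,i},z\in\mathbb F_2^\ell$. For each sample draw a uniform $\alpha$, and set $x_{c,i}=\chi_{v_{c,i}}(\alpha)e_{c,i}$ and $y=\chi_z(\alpha)e_0$. The errors are independent, the $e_{c,i}$ have bias $\rho^2$, and $e_0$ has bias $\theta_0$.
* $H_2$: the same, except that $z=\sum_c v_{c,\tau_c}$ for a fixed uniform $\tau$.
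* $H_3$: $x$ is uniform and $y=w\prod_c x_{c,\tau_c}$, where $w$ is an independent sign of bias $\theta$.

Multiplying the first row of $x$ by $y$ turns $H_0$ and $H_3$ into the two cases of SP. So the given algorithm distinguishes $H_0$ from $H_3$. The map $\tau\mapsto\sum_c v_{c,\tau_c}$ is a universal hash function. By the leftover hash lemma [17], $H_1$ and $H_2$ are therefore within total variation distance $\frac12\sqrt{2^\ell/M^d}\le1/4$, for any number of samples.

Consider LPN with $r$ independent secrets, in which each $\alpha$ comes with one noisy label per secret. Replacing the labels by uniform signs, one secret at a time, shows that a test with advantage $\gamma$ for this problem gives $r$ tests for LPN, one of which has advantage at least $\gamma/r$. Adding extra noise turns the two cases of the problem with $dM+1$ secrets into $H_0$ and $H_1$.

We obtain $H_3$ and $H_2$ from the problem with $dM$ secrets. Write $e_c=e_{c,\tau_c}$. In $H_2$ we have $y=w\prod_cx_{c,\tau_c}$ with $w=e_0\prod_ce_c$. The law of $(e_1,\dots,e_d,w)$ is determined by the moments
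$$\mathbb E\prod_{c\in S}e_c=\rho^{2|S|},\qquad \mathbb E\,w\prod_{c\in S}e_c=\theta_0\rho^{2(d-|S|)}\qquad(S\subseteq[d]).$$
Now let $(u_1,\dots,u_d,w)$ be signs with density
$$\prod_c(1+\rho u_c)+\theta_0\,w\prod_c(\rho^2+u_c/\rho).$$
This is nonnegative because $\theta_0(2/\rho)^d=(1-\rho)^d$. It is easy to sample, by drawing the independent $u_c$ first. If the $e'_c$ are independent signs of bias $\rho$, then $(e'_1u_1,\dots,e'_du_d,w)$ has exactly the moments above.

Choose $\tau$. Given a sample with $dM$ labels, multiply label $(c,\tau_c)$ by $u_c$ and every other label by a fresh sign of bias $\rho$. Call the result $x$, and set $y=w\prod_cx_{c,\tau_c}$. Genuine labels give $H_2$, and uniform labels give $H_3$.

Hence one of $2dM+1$ explicit tests for LPN has advantage at least $1/(4(2dM+1))$. Multiplying labels by $\chi_{z'}(\alpha)$, for a random $z'$, gives a fresh uniform secret. We can therefore estimate the acceptance probability of every test from $\mathrm{poly}(dM)$ independent runs, and compare it with the value on uniform samples. This solves LPN. □

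## 4. THE STOCHASTIC MODEL

A *planted matrix* is generated as in [1]. Start from pure noise and choose a uniformly random model $T$ of width $s$. Independently in each row, with probability $p$, rearrange the entries in the columns of $T$ so that they increase along $T$.

Equivalently, each row lists the ranks of a point $x\in[0,1]^m$ with density
$$P_T(x)=1-p+p\,Q(x_T),\qquad Q(x_1,\dots,x_s)=s!\,\mathbf 1[x_1<\dots<x_s].$$
We measure the expected number of planted rows by $\lambda=pn/\Delta_*$. Then
$$np^2s!=2\lambda^2s\ln m,\qquad p\,s!=\lambda\sqrt{2s\cdot s!\,(\ln m)/n}.\tag{1}$$

**LEMMA 4.1.** *Let $T'\ne T$ be a model of width $s$ with $r$ columns outside $T$. Let $\psi$ be the probability that a row planted for $T$ supports $T'$. Then $\psi=0$ if $r=0$, and otherwise $\psi\le\frac2{s+1}\left(\frac4{s+2}\right)^{r-1}$.*

**PROOF.** We have $\psi=N\,s!/(s+r)!$, where $N$ counts the linear orders on $T\cup T'$ that extend both models. If $r=0$ there are none. Otherwise such an order is determined by how it interleaves the $r$ private columns of $T$ with those of $T'$. So $N\le\binom{2r}r\le2\cdot4^{r-1}$. □

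**PROPOSITION 4.2.** *Suppose $s\ge7$ and $p\,s!\le1$. If $\lambda\ge4$, then with probability at least $1-1/m$ the planted model is significant and has larger support than every other model of width $s$. If $\lambda\le1/4$, then in either regime no algorithm recovers it with probability above $1/8+o(1)$.*

**PROOF.** Let $\lambda\ge4$, put $\Delta=pn\le\mu$, and set $k_0=\mu+3\Delta/4$. By Lemma 4.1, any other model has binomial support with mean at most $\mu+\Delta/4$. By Bernstein's inequality it reaches $k_0$ with probability at most $e^{-\Delta^2/(12\mu)}\le m^{-2s}$. The same bound holds in pure noise, so $U(s,k)\le m^{-s}$ for $k\ge k_0$.

The planted support has mean between $\mu+0.99\Delta$ and $2\mu$. It falls below $k_0$ with probability at most $e^{-(0.24\Delta)^2/(4\mu)}\le m^{-3}$. A union bound gives the first claim.

The mutual information between $T$ and the matrix is at most $n\|P_T-1\|_2^2\le np^2s!=2\lambda^2s\ln m$. Fano's inequality gives the second claim. □

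**PROPOSITION 4.3.** *If $s\ge2$ and $pn\ge20\sqrt{n\ln m}$, then the planted model can be recovered in time $O(nm^2)$ with probability at least $1-1/m$.*

**PROOF.** For two columns, consider the probability that the first entry is the smaller, minus $1/2$. This quantity is $\pm p/2$ for two planted columns and $0$ for two other columns. For $t_i$ against an unplanted column it is $p\left(\frac12-\frac i{s+1}\right)$. By Hoeffding's inequality, with probability at least $1-1/m$ all the empirical values are within $p/16$ of the truth.

Join two columns if their empirical value is at least $7p/16$ in absolute value. Planted columns then have degree at least $s-1$, and all others have degree at most $(s+1)/4<s-1$. This identifies the planted columns, and the signs give their order. □

Pure noise also contains models whose support exceeds $\mu$ by nearly $\Delta_*$. Put
$$k_\delta=\lceil\mu+\sqrt{1-\delta}\,\Delta_*\rceil.$$

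**PROPOSITION 4.4.** *In either regime, if $s\ge100$ and $1/s\le\delta<1$, then pure noise contains a $k_\delta$-by-$s$ OPSM with probability $1-o(1)$.*

The proof is a second moment calculation, given in Appendix I.

## 5. THE REDUCTION

Let $4\le s\le m$ and $2\le d\le s$. Define
$$j=\lfloor s/d\rfloor,\qquad M=\lfloor m/s\rfloor,\qquad b=\lceil(j+1)\log_2s\rceil,\qquad \varepsilon=8\lambda^2ds\,(4/s)^j.$$
We assume that
$$p\,s!\,(2b)^d\le\theta\le1.\tag{2}$$

**THEOREM 5.1.** *Under (2), there is a $\mathrm{poly}(n,m)$-time procedure that turns $n$ samples of $\mathrm{SP}(d,M,\theta)$ into an $n$-by-$m$ matrix. It also chooses an efficiently invertible injection $\tau\mapsto T(\tau)$ from secrets to models. The following hold.*

1. *Uniform samples produce pure noise.*
2. *Fix any secret $\tau$. Let $\Pr'$ be the joint law of $T(\tau)$ and the output matrix, and let $\Pr$ be the joint law of the planted model and a planted matrix. For every event $A$, which may also involve independent coins,*
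$$\Pr{}'[A]\ge m^{-\varepsilon}\Pr[A]^2,\qquad |\Pr{}'[A]-\Pr[A]|\le\tfrac12\sqrt{m^\varepsilon-1}.$$

The rest of this section proves the theorem.

### 5.1 Hiding a Block

Cut $\{1,\dots,s\}$ into consecutive *blocks* $C_1,\dots,C_d$, each of size at least $j$. Let $E_c$ be the operator on $L^2([0,1]^s)$ that integrates out the coordinates in $C_c$. These operators are commuting orthogonal projections.

Deleting an interior block leaves exactly a partial model in the sense of [1]. The next lemma shows how little of $\|Q\|^2=s!$ such a partial model retains.

**LEMMA 5.2.** $\|E_cQ\|^2\le s!\,(4/s)^j$.

**PROOF.** Let $h=|C_c|$. Where the remaining coordinates are increasing, $E_cQ=s!\,G^h/h!$. Here $G$ is the gap between the two neighbours of the block, with $0$ and $1$ serving as neighbours at the ends. Under the density $Q$, the coordinates are uniform order statistics, so $G$ has law $\mathrm{Beta}(h+1,s-h)$. Hence
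$$\|E_cQ\|^2=\langle Q,E_cQ\rangle=\frac{s!}{h!}\,\mathbb E\,G^h=\frac{s!\binom{2h}h}{(s+1)\cdots(s+h)}\le s!\,(4/s)^h.$$
Finally $h\ge j$ and $s\ge4$. □

### 5.2 Comparisons as Products

Neighbouring blocks interact through a single comparison. We write it as an average of products, using the classical dyadic decomposition of a triangular matrix (see [18]).

Let $x[r]$ be the $r$-th binary digit of $x\in[0,1)$. Choose $r\in[b]$ and $\kappa\in\{0,1\}^{r-1}$ uniformly, and define
$$L(x)=\mathbf 1[x[r]=0]\,(-1)^{\sum_{i<r}\kappa_ix[i]},\qquad R(y)=\mathbf 1[y[r]=1]\,(-1)^{\sum_{i<r}\kappa_iy[i]}.$$
Averaging over $\kappa$ tests whether the first $r-1$ digits agree. Therefore
$$\mathbb E\,L(x)R(y)=\tfrac1b\,\mathbf 1\big[\lfloor2^bx\rfloor<\lfloor2^by\rfloor\big].$$

Draw an independent pair $(L_c,R_c)$ for each $c=1,\dots,d-1$, and put $R_0=L_d=1$. For $y=(y_1,\dots,y_h)\in[0,1]^{C_c}$ set
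$$g_c(y)=R_{c-1}(y_1)\,\mathbf 1[y_1<\dots<y_h]\,L_c(y_h)\in\{-1,0,1\}.$$
Let $Q_b$ be $Q$ with the $d-1$ comparisons between blocks made strictly on the first $b$ digits. Then
$$\mathbb E\prod_cg_c(x_{C_c})=\frac{Q_b(x)}{s!\,b^{d-1}}.\tag{3}$$

The functions $Q$ and $Q_b$ differ only where $Q>0$ and one of these $d-1$ spacings is below $2^{-b}$. A spacing of $s$ uniform order statistics is that small with probability at most $s2^{-b}$. Thus
$$\|Q-Q_b\|^2\le s!\,d\,s\,2^{-b}\le s!\,d\,s^{-j}.\tag{4}$$

### 5.3 Generating a Row

For every $(c,i)\in[d]\times[M]$ reserve an ordered *bundle* of $|C_c|$ columns. The bundles are disjoint, are placed uniformly at random, and are the same for all rows. They occupy $sM\le m$ columns. Let $T(\tau)$ be the concatenation of the bundles $(1,\tau_1),\dots,(d,\tau_d)$. For each fixed $\tau$ this is a uniformly random model.

Put $\Lambda=s!\,2^db^{d-1}$. By (2), $p\Lambda/\theta\le1$. A sample $\xi$ is turned into a row as follows.

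1. With probability $1-p\Lambda/\theta$, output a uniform row and stop.
2. Draw fresh functions $g_1,\dots,g_d$ as in Section 5.2.
3. For each bundle $(c,i)$, draw independent uniform points $y,y'\in[0,1]^{C_c}$. Fill the bundle with $y$ with probability $\frac12+\frac14\xi_{c,i}\,(g_c(y)-g_c(y'))$, and with $y'$ otherwise.
4. Fill the unused columns with uniform numbers, and output the ranks.

Only the first $b$ digits of the numbers and their relative order are used. It is enough to draw those digits and a random order for breaking ties, so the procedure runs in polynomial time.

Let $f_c=\frac12\left(g_c-\int g_c\right)$. Given $\xi$ and the $g_c$, the bundles are independent, and bundle $(c,i)$ has density $1+\xi_{c,i}f_c$. Expand the product of these densities and average over $\xi$.

If $\xi$ is uniform, only the constant term survives. This proves part 1 of the theorem.

If the secret is $\tau$, exactly one more term survives. It is $\theta\prod_cf_c$, evaluated on the columns of $T=T(\tau)$. Let $\Pi=\prod_c(I-E_c)$. By (3), $\mathbb E\prod_cf_c=\Pi Q_b/\Lambda$. Taking step 1 into account, the row has density
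$$P'_T(x)=1+p\,(\Pi Q_b)(x_T).$$

### 5.4 Comparing with the Planted Model

We have $|\Pi Q_b|\le2^ds!$, so (2) gives $P'_T\ge1/2$. Since $\Pi1=0$,
$$(P_T-P'_T)/p=(I-\Pi)(Q-1)+\Pi(Q-Q_b).$$
The two terms are orthogonal. Commuting projections satisfy $I-\Pi\le\sum_cE_c$, so the first term has squared norm at most $\sum_c\|E_cQ\|^2$. Lemma 5.2 and (4) now give
$$\int\frac{(P_T-P'_T)^2}{P'_T}\le4d\,p^2s!\,(4/s)^j.$$

Given $T$, the rows are independent under both laws. Let $W$ be the product of the $n$ row likelihood ratios $P_T/P'_T$. By (1),
$$\mathbb E'\,W^2\le\exp\big(4d\,np^2s!\,(4/s)^j\big)=m^\varepsilon.$$
By Cauchy–Schwarz, $\Pr[A]^2=(\mathbb E'\,W\mathbf 1_A)^2\le m^\varepsilon\Pr'[A]$. Likewise, the total variation distance is at most $\frac12\mathbb E'|W-1|\le\frac12\sqrt{m^\varepsilon-1}$. This proves Theorem 5.1. □

## 6. RESULTS

We first record three ways in which an OPSM algorithm yields a parity algorithm.

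**LEMMA 6.1.** *Assume (2), $\varepsilon\le1/2$ and $m\ge10^4$. Let $\mathcal A$ run in time $t$.*

*(a) If $\mathcal A$ finds a significant model in a planted matrix with probability at least $1/2$, then $\mathrm{SP}(d,M,\theta)$ can be solved in time $t\cdot\mathrm{poly}(n,m)$.*

*(b) The same holds if $\varepsilon\ln m\le0.01$ and $\mathcal A$ distinguishes planted matrices from pure noise.*

*(c) If $\mathcal A$ outputs the planted model with probability at least $\gamma$, then $\mathrm{SP}(d,M,\theta)$ can be solved in time $\gamma^{-2}t\cdot\mathrm{poly}(n,m,1/\theta)$.*

**PROOF.** In each case we run $\mathcal A$ on independent outputs of Theorem 5.1.

(a) Make $\lceil8\sqrt m\rceil$ runs, and accept if some output is a significant model. This can be checked in polynomial time. With a secret, each run succeeds with probability at least $1/(4\sqrt m)$, so we accept with probability at least $1-e^{-2}$. With uniform samples we accept with probability at most $\lceil8\sqrt m\rceil/m<0.1$.

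(b) The total variation distance is below $0.06$, so one run has advantage at least $0.44$. A constant number of runs, compared with runs on pure noise, raises the advantage above $1/2$.

(c) Make $\lceil3\sqrt m/\gamma^2\rceil$ runs, and decode each output into a candidate secret when possible. A true secret is among the candidates with probability at least $1-e^{-3}$. Now draw $\lceil8\theta^{-2}\ln(10M^d)\rceil$ fresh samples. Accept if the parity of some candidate has empirical mean at least $\theta/2$. By Hoeffding's inequality and a union bound over $[M]^d$, this step errs with probability at most $0.1$ in either case. □

These algorithms work for every fixed secret. So they also handle smaller values of $M$, by padding with uniform signs.

Condition (2) holds at large sizes in every application below.

* For fixed width and bounded $\lambda$, (1) gives $p\,s!\to0$, while $b$, $d$ and $\theta$ are constants.
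* For growing width, $p\,s!=\lambda n^{-(1-\sigma)/2+o(1)}$. If $j$ or $d$ is bounded, then $(2b)^d=n^{o(1)}$. The bias $\theta$ of Theorem 3.1 is $n^{-o(1)}$.

We will also use the following fact about growing width with $d=\Theta(s)$. There $d\log M=\Theta(\log^2n/\log\log n)$. By Theorem 3.1, a $\mathrm{poly}(n,m)$ overhead on a polynomial-time algorithm for the resulting SP problem solves LPN in dimension $\ell$, using some $n$ with $\log n=O(\sqrt{\ell\log\ell})$. This contradicts the LPN hypothesis.

### 6.1 Pure Noise

**THEOREM 6.2.** *(i) Assume the LPN hypothesis and growing width, and let $\delta=1/s$. No polynomial-time algorithm finds a $k_\delta$-by-$s$ OPSM in pure noise with probability at least $1/2$.*

*(ii) Assume the sparse parity hypothesis. There are constants $\delta,c>0$ such that, for every large fixed width $s$, no $O(m^{cs})$-time algorithm finds a $k_\delta$-by-$s$ OPSM in pure noise with probability at least $1/2$.*

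*In both cases such an OPSM exists with probability $1-o(1)$. So the same lower bounds hold for finding a width-$s$ model of maximum support with probability at least $2/3$.*

**PROOF.** Existence is Proposition 4.4. Suppose that $\mathcal A$ finds such an OPSM in time $t$. We use the change of measure that Juels and Peinado [19] applied to cliques.

Plant with $\lambda=\sqrt{1-\delta}$, and let $q'=q+p(1-q)$. Given $T$, the likelihood ratio of the planted matrix with respect to pure noise is
$$Z_T=\Big(\frac{q'}q\Big)^{k(T)}\Big(\frac{1-q'}{1-q}\Big)^{n-k(T)}.$$
It increases with $k(T)$, and $k_\delta\ge nq'$. So whenever $k(T)\ge k_\delta$,
$$\ln Z_T\ge n\,\mathrm{KL}(q'\|q)\ge\frac{n(q'-q)^2}{2q'}\ge\frac{(1-q)^2}{1+p\,s!}\,\lambda^2s\ln m\ge\big((1-\delta)s-1\big)\ln m.$$
The last step holds because $s(2q+p\,s!)\le1$ at large sizes.

Let $\mathbb E_0$ denote expectation under pure noise. On a planted matrix, $\mathcal A$ outputs the planted model with probability at least
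$$m^{-s}\sum_T\mathbb E_0\big[Z_T\,\mathbf 1[\mathcal A\text{ outputs }T]\big]\ge\tfrac12m^{-\delta s-1}.$$
Take $d=\lfloor s/3\rfloor$. Then $j=3$ and $\varepsilon=O(1/s)$. By Lemma 6.1(c), SP is solved in time $m^{2\delta s}\,t\cdot\mathrm{poly}(n,m,1/\theta)$.

In case (i), with $t$ polynomial, this time is polynomial in $n$, contrary to the LPN hypothesis. In case (ii) take $\delta=c=c_0/12$. The time is $m^{c_0s/4+O(a+1)}$, which is $O(M^{c_0d})$ for large $s$. □

### 6.2 Planted Data

**THEOREM 6.3.** *Assume the sparse parity hypothesis. For every integer $B\ge1$ there is $c>0$ such that the following holds for every large fixed width $s$ and every $4\le\lambda\le s^B$. No $O(m^{cs})$-time algorithm finds a significant model, of any width, in a planted matrix with probability at least $1/2$. In particular, none recovers the planted model with probability at least $2/3$. Exhaustive search recovers it with probability $1-o(1)$.*

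**PROOF.** Take $d=\lfloor s/(2B+3)\rfloor$. Then $\varepsilon\le8s^{2B+2}(4/s)^{2B+3}\le1/2$ for large $s$. By Lemma 6.1(a), such an algorithm solves SP in time $m^{cs+O(a+1)}$. With $c=c_0/(4B+6)$, this is $O(M^{c_0d})$ for large $s$. The last two statements follow from Proposition 4.2. □

In this range, exhaustive search is therefore optimal up to a constant factor in the exponent.

**THEOREM 6.4.** *Assume the LPN hypothesis, and fix $a>0$ and $0<\beta<1/2$. Let $m=\lceil n^a\rceil$ and $pn=n^\beta$, and let $s$ be the least width with $4\Delta_*\le n^\beta$. Exhaustive search recovers the planted model with probability $1-o(1)$, but no polynomial-time algorithm distinguishes the planted matrix from pure noise.*

**PROOF.** We have $\Delta_*^2=2n\ln m/(s-1)!$. Minimality of $s$ gives $4\le\lambda\le4\sqrt s$ and $s!=n^{1-2\beta+o(1)}$. So the width is growing, and Proposition 4.2 applies.

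Take $d=\lfloor s/5\rfloor$. Then $j=5$ and $\varepsilon=O(s^{-2})$. Since $\ln m=O(s\log s)$, we get $\varepsilon\ln m\to0$. By Lemma 6.1(b), a polynomial-time distinguisher would contradict the LPN hypothesis. □

By Proposition 4.3, no such width exists for $\beta>1/2$. Under the LPN hypothesis, $n^{1/2+o(1)}$ is thus the number of planted rows beyond which every recoverable pattern is efficiently recoverable.

Our last result shows that every polynomial-time algorithm misses the statistical threshold by a power of $n$.

**THEOREM 6.5.** *Assume the sparse parity hypothesis and growing width. For every $K$ there is $\eta>0$ such that, for $\lambda=n^\eta$, no $O(n^K)$-time algorithm distinguishes planted matrices from pure noise.*

**PROOF.** Here $M=n^{a-o(1)}$. Fix a constant $d$ so large that the time $n^K\mathrm{poly}(n,m)$ in Lemma 6.1(b) is $O(M^{c_0d/2})$. Then $(4/s)^j=n^{-\sigma/d+o(1)}$. Choose any positive $\eta<\min\{\sigma/(2d),(1-\sigma)/2\}$. Condition (2) holds and $\varepsilon\ln m\to0$, so Lemma 6.1(b) contradicts the hypothesis. □

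## 7. CONCLUDING REMARKS

If noisy parities are hard to learn, then random data does not remove the difficulty of the OPSM problem. A pattern can be overwhelmingly significant and still lie beyond every efficient search. Lemma 5.2 shows why this affects methods that grow partial models, since nearly all the evidence arrives with the last few columns. The reduction extends the conclusion to all algorithms.

The results are conditional and asymptotic, and their constants say nothing about the widths $s\le10$ simulated in [1]. They also leave part of the parameter range open. Condition (2) excludes wide patterns with $s!>n$. In Theorem 6.5 the exponent $\eta$ depends on $K$, and we have not shown that a single $\eta$ defeats all polynomial-time algorithms. It would also be interesting to carry the reduction over to the corrupted and layered models proposed in [1].

## REFERENCES

[1] A. Ben-Dor, B. Chor, R. Karp, Z. Yakhini. Discovering local structure in gene expression data: the order-preserving submatrix problem. RECOMB 2002.

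[2] A. Trapp, O. Prokopyev. Solving the order-preserving submatrix problem via integer programming. INFORMS J. Comput., 2010.

[3] Q. Fang, W. Ng, J. Feng. Discovering significant relaxed order-preserving submatrices. KDD 2010.

[4] D. Hochbaum, A. Levin. Approximation algorithms for a minimization variant of the order-preserving submatrices and for biclustering problems. ACM Trans. Algorithms, 2013.

[5] Z. Ma, Y. Wu. Computational barriers in minimax submatrix detection. Ann. Statist., 2015.

[6] T. Cai, T. Liang, A. Rakhlin. Computational and statistical boundaries for submatrix localization in a large noisy matrix. Ann. Statist., 2017.

[7] M. Brennan, G. Bresler, W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. COLT 2018.

[8] J. Bruna, O. Regev, M. J. Song, Y. Tang. Continuous LWE. STOC 2021.

[9] A. Gupte, N. Vafa, V. Vaikuntanathan. Continuous LWE is as hard as LWE and applications to learning Gaussian mixtures. FOCS 2022.

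[10] N. Vafa, V. Vaikuntanathan. Symmetric perceptrons, number partitioning and lattices. STOC 2025.

[11] R. Karp. The probabilistic analysis of some combinatorial search algorithms. In *Algorithms and Complexity*, 1976.

[12] A. Blum, M. Furst, M. Kearns, R. Lipton. Cryptographic primitives based on hard learning problems. CRYPTO 1993.

[13] A. Blum, A. Kalai, H. Wasserman. Noise-tolerant learning, the parity problem, and the statistical query model. J. ACM, 2003.

[14] G. Valiant. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. J. ACM, 2015.

[15] S. Goldwasser, Y. Kalai, C. Peikert, V. Vaikuntanathan. Robustness of the learning with errors assumption. ICS 2010.

[16] N. Golowich, A. Moitra, D. Rohatgi. On learning parities with dependent noise. Preprint, 2024.

[17] J. Håstad, R. Impagliazzo, L. Levin, M. Luby. A pseudorandom generator from any one-way function. SIAM J. Comput., 1999.

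[18] S. Kwapień, A. Pełczyński. The main triangle projection in matrix spaces and its applications. Studia Math., 1970.

[19] A. Juels, M. Peinado. Hiding cliques for cryptographic security. Des. Codes Cryptogr., 2000.

[20] E. Slud. Distribution inequalities for the binomial law. Ann. Probab., 1977.

## Appendix I: Large OPSMs in Pure Noise

We prove Proposition 4.4. It suffices to take $\delta=1/s$. Put $\Delta=k_\delta-\mu$. In both regimes
$$\Delta^2/\mu=2(s-1)\ln m+o(1),\qquad s\Delta/\mu\to0,\qquad s=m^{o(1)}.$$
Let $Y$ count the models of width $s$ with support at least $k_\delta$, and let $\pi$ be the probability that a given model is counted.

Slud's inequality [20] states that, for $q\le1/4$ and an integer $k$ with $nq\le k\le n$,
$$\Pr[\mathrm{Bin}(n,q)\ge k]\ge1-\Phi\Big(\frac{k-nq}{\sqrt{nq(1-q)}}\Big),$$
where $\Phi$ is the standard normal distribution function. Since $(s-1)/(1-q)\le s-0.9$, this gives $\pi\ge m^{-(s-0.9)-o(1)}$. Hence $\mathbb EY\ge m^{0.9-o(1)}$.

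Models on disjoint columns have independent supports. Let $T\ne T'$ share a column, and let $\psi$ be as in Lemma 4.1. A uniform row conditioned on supporting $T$ is distributed as a planted row. So $k(T)+k(T')$ is a sum of $n$ independent variables in $[0,2]$, each with mean $2q$ and second moment $2q(1+\psi)$. By Bernstein's inequality, both models are counted with probability at most
$$\exp\Big(-\frac{\Delta^2}{\mu(1+\psi)+2\Delta/3}\Big)\le m^{-2(s-1)+2s\psi+o(1)}\le\pi^2\,m^{2s\psi+0.2+o(1)}.$$

At most a fraction $(s^2/m)^i$ of all pairs of models share $i$ or more columns. If a pair shares at most $s-2$ columns, Lemma 4.1 gives $2s\psi\le16/s\le0.16$. Otherwise $2s\psi\le4$, and the pair shares at least six columns. Therefore
$$\frac{\mathrm{Var}\,Y}{(\mathbb EY)^2}\le\frac1{\mathbb EY}+\frac{s^2}m\,m^{0.36+o(1)}+\Big(\frac{s^2}m\Big)^6m^{4.2+o(1)}\longrightarrow0.$$
By Chebyshev's inequality, $Y>0$ with probability $1-o(1)$. □
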